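# ParKO: Minimax-Optimal Low-Dimensional Search for Multi-Agent Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent Monte Carlo Tree Search (MCTS), a node with $n$ agents and $d$ actions per agent has $d^n$ children. MALinZero (Tang, Chen and Lan, 2025) models their returns as sums of per-agent rewards and bounds the regret of its selection rule by $O(nd\sqrt{\mu T}\ln T)$. We determine the optimal regret in this model. For $\sigma$-sub-Gaussian noise, parameter norm at most $S$ and every horizon $T\ge nd$, the minimax expected regret is, up to absolute constants,

$$\min\Big\{S\sqrt n\,T,\ \ \sigma n\sqrt{dT}+S\sqrt n\,\big(d+n\sqrt d\big)\Big\}.$$

It is attained by ParKO, a rule that runs one knockout tournament per agent in parallel and takes $O(n)$ amortized time per round. At confidence $1-\delta$, its leading term is $\sigma\sqrt{ndT(n+\ln(1/\delta))}$, which is also optimal. For deterministic rules, we show that the optimal additive term is $Sn^{3/2}d$, larger by a factor of order $\min\{n,\sqrt d\}$. For $T<nd$, we determine the minimax expected regret up to a factor $O(\ln^2 d)$.

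## 1 Introduction

MCTS plans by solving a bandit problem at each node of a search tree [2]. In cooperative planning, the arms are joint actions, and there are far too many to try each one. MALinZero [1] addresses this with an additive model that has only $nd$ unknown parameters. Its main theorem gives the resulting rule, LinUCT, a high-probability regret bound of order $nd\sqrt{\mu T}\ln T$. Here $\mu$ is the smoothness constant of its fitting loss, equal to one for least squares.

However, this bound uses only the dimension of the model and ignores that the joint actions form a product. Methods for finite action sets lower the order to $n\sqrt{dT\ln d}$, but they are stated for rewards of unit range. In the model of [1], the range can be of order $S\sqrt n$. Known analyses either multiply the $\sqrt T$ term by this scale or add a burn-in cost of "dimension times range", which is $Sn^{3/2}d$. The burn-in matters in tree search, where budgets are small.

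We propose ParKO (Parallel KnockOut), for which both the leading term and the burn-in are optimal. All agents compare pairs of their own actions in the same rounds, and a sign pattern separates their contributions to the joint return. Long comparisons use orthogonal signs and are free of interference. Short comparisons use random signs, which lets the agents discard poor actions before $nd$ returns have been seen.

Our contributions are the following.

- **High-probability regret.** ParKO has leading term $\sigma\sqrt{ndT(n+\ln(1/\delta))}$, and no policy has a smaller one. With $\sigma=1$ and $\delta=1/T$ as in [1], this replaces $nd\sqrt T\ln T$ by $n\sqrt{dT}+\sqrt{ndT\ln T}$. It also removes the $\ln d$ from the finite-action bounds.
- **Expected regret.** We find the minimax rate in all of $n,d,T,\sigma,S$, with no logarithmic gap once $T\ge nd$. The optimal burn-in is $S\sqrt n(d+n\sqrt d)$, polynomially below dimension times range.
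- **The role of randomization.** We also find the minimax rate of deterministic policies, a class that contains the LinUCT rule. They cannot avoid a burn-in of $Sn^{3/2}d$.

## 2 Related Works and Background

We use the node-level model of [1]. There are $n\ge1$ agents with $d\ge2$ actions each. The set $\mathcal A\subset\{0,1\}^{nd}$ consists of the $n$-hot vectors, which have one nonzero entry in each agent's block. In round $t$ the learner plays $A_t\in\mathcal A$, with local actions $A_t^1,\dots,A_t^n$, and observes only

$$X_t=\langle\theta,A_t\rangle+\eta_t=\sum_{i=1}^n\theta_i(A_t^i)+\eta_t,\qquad \|\theta\|_2\le S .$$

Given the past, $A_t$ and the learner's random draws so far, the noise satisfies $\mathbb E\,e^{\lambda\eta_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. An *instance* is such a parameter together with such a noise process. The learner knows $T$, $S>0$ and $\sigma\ge0$.

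Let $\Delta_i(a)=\max_{a'}\theta_i(a')-\theta_i(a)$. The regret is

$$R_T=\sum_{t=1}^T\sum_{i=1}^n\Delta_i(A_t^i).$$

One round costs at most $\Delta_{\max}:=\sum_i\max_a\Delta_i(a)\le\sqrt2\sum_i\|\theta_i\|_2\le S\sqrt{2n}$. The realized regret in [1] adds two noise sums to $R_T$. With probability $1-\delta$ these are $O(\sigma\sqrt{T\ln(2/\delta)})$, which our bounds absorb. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Linear bandits.** LinUCT adapts the optimistic method of [4]. For fixed action sets in dimension $D$, the logarithms in that method's rate were recently removed, giving expected regret $O(D\sqrt T)$ [5, 6]. Here this is $nd\sqrt T$. For gaps at most one, phased elimination [7, Ch. 22] gives $O(\sqrt{ndT(n\ln d+\ln(\ln T/\delta))})$. Exponential weights give order $n\sqrt{dT\ln d}$ for bounded rewards [8, 9], and Maiti et al. [10] obtain this efficiently with high probability, up to further logarithms. NonZero [3], the successor of MALinZero, treats nonlinear returns and bounds a different, local notion of regret.

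**Product action sets.** Zimmert and Seldin [11] prove gap-dependent bounds for factored bandits. If joint rewards lie in $[0,1]$, giving each agent its own minimax adversarial learner [12] already yields expected regret $O(n\sqrt{dT})$. That special case is therefore not new. Its bound is proportional to the reward range, whereas our leading term is proportional to $\sigma$ alone. The lower bound of order $\sigma n\sqrt{dT}$ is also standard [13, 14], as is the $\sqrt{dT\ln(1/\delta)}$ lower bound for one agent [7, Ch. 17].

**Burn-in costs.** Zhu, Duchi and Van Roy [15] separate the noise from the parameter scale in the Bayesian regret of Thompson sampling. For a Gaussian prior with $\mathbb E\|\theta\|_2^2=S^2$, their bound here reads $\tilde O(\sigma nd\sqrt T+Sn^{3/2}d)$. A burn-in of dimension times range is necessary on balls and ellipsoids [15, 16]. We show that on $\mathcal A$ it is necessary only for deterministic policies. Krieg [17] studies related gaps between randomized and deterministic optimization from exact linear measurements.

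**Tools we borrow.** Hadamard designs come from the theory of weighing [18], and Rejwan and Mansour [19] use them for full-bandit feedback. Our random comparisons follow CountSketch [20]. Knockouts with growing match lengths appear in [21, 22] and avoid a union bound over arms, as median elimination does [23]. Our elimination threshold is a fixed barrier on the accumulated deficit, as in Wald's sequential test [24].

## 3 ParKO for Multi-Agent MCTS

We first describe how the agents share rounds, and then give the selection rule and its guarantees. Complete proofs are in Appendix A.

### 3.1 Leveraging Parallel Comparisons

**Duels.** Each agent $i$ names a pair $(a_i,a_i')$ and wants to estimate $D_i=\theta_i(a_i)-\theta_i(a_i')$. For $\xi\in\{\pm1\}^n$, let $A(\xi)$ be the joint action in which agent $i$ plays $a_i$ if $\xi_i=1$ and $a_i'$ otherwise.

Let $r$ be a power of two. A *duel with $r$ repetitions* plays $A(\xi^p)$ and then $A(-\xi^p)$, for $p=1,\dots,r$. From the returns $X_p^+$ and $X_p^-$ it computes

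$$\hat D_i=\frac1r\sum_{p=1}^r\xi_i^p\,(X_p^+-X_p^-),\qquad\text{where}\quad X_p^+-X_p^-=\sum_{i'}\xi^p_{i'}D_{i'}+\eta_p^+-\eta_p^- .\tag{1}$$

We call $\hat D_i-D_i$ the *error*. There are two kinds of duel.

- In an *orthogonal duel*, at most $r$ agents participate, and all others have $a_i=a_i'$. The participants' sign sequences are distinct columns of the $r\times r$ Sylvester–Hadamard matrix.
- In a *random duel*, all signs are independent and uniform.

**Batches.** In a *$(k,r)$-batch*, each agent submits a list of $k$ pairs.

- If $r\ge n$, the lists are processed in $k$ orthogonal duels with $r$ repetitions, in which all agents participate.
- If $r<n$, we make five passes. In each pass, every agent applies a fresh, independent, uniform cyclic shift to its list, and the lists are processed in $k$ random duels with $r$ repetitions. The estimate for a pair is the median of its five estimates.

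### 3.2 Deriving ParKO and Analyzing Regret

Fix $\delta\in(0,1)$. Let $m$ and $M$ be the least powers of two with $m\ge n$ and $M\ge T/d$. Set

$$J=\lceil\log_2d\rceil,\qquad L=\ln(1/\delta),\qquad \ell=1+L/n,\qquad \kappa=\sigma\sqrt{\ell M}+S\sqrt{n/d}.$$

Up to a constant, $\kappa$ is the regret we are willing to spend on one local action. Each agent keeps an active set $B_i$ and an incumbent $b_i\in B_i$.

**Tournaments.** Scales $s$ are always powers of two. A *tournament at scale $s$* has three steps.

1. Agent $i$ labels the leaves of a complete binary tree with $2^{\lceil\log_2|B_i|\rceil}$ leaves by the elements of $B_i$, in a fixed order, using each once or twice.
2. For $j=0,\dots,J-1$, the agents run a $(k_j,r_j)$-batch with
$$k_j=2^{J-j-1},\qquad r_j=s\,2^{\lceil3j/4\rceil}.$$
Agent $i$ submits its level-$j$ matches, if any, and fills the rest of its list with $(b_i,b_i)$. The first entrant of a match advances if $\hat D\ge0$, and the second advances otherwise.
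3. For $a\in B_i$, follow the path from its first leaf to the root. Let $g_i(a)$ be the sum of $|\hat D|$ over the matches on this path that were lost by the side containing the leaf. The champion becomes the new $b_i$. Every other action with $g_i(a)>3\kappa/s$ is dropped from $B_i$.

**Algorithm 1 (ParKO).** Start with $B_i=[d]$ and $b_i=1$. Stop as soon as $T$ rounds have been played.

- **Screening.** Run tournaments at the scales $s=1,2,4,\dots$ with $s<m$.
- **Audit.** For each scale $s<m$, do the following.
  - List the $N_s$ pairs $(i,a)$ such that agent $i$ dropped $a$ at scale $s$, sorted by agent.
  - Group the entries by position modulo $\max\{d,\lceil N_s/s\rceil\}$. Each group has at most $s$ entries, all from different agents.
  - For each group, run an orthogonal duel with $s$ repetitions. An entry $(i,a)$ submits $(b_i,a)$, and every other agent plays its incumbent. Return $a$ to $B_i$ if $\hat D_i\le\kappa/s$.
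- **Refinement.** Run tournaments at the scales $s=m,2m,4m,\dots$.

The *deterministic variant* runs Refinement only. The *short-horizon variant* runs tournaments at all scales $s=1,2,4,\dots$ with no audit, and uses $r_j=s2^j$ and $\kappa=J(\sigma+S/\sqrt d)\sqrt M$ instead.

**Theorem 1 (Regret Bound of ParKO).** *The following hold on every instance.*

*(a) If $T\ge nd$, then ParKO and its deterministic variant satisfy*

$$R_T\le C\Big(\sigma\sqrt{ndT\,(n+L)}+Sn^{3/2}d\Big)$$

*with probability at least $1-\delta$, and also in expectation.*

*(b) If $T\ge nd$, then ParKO satisfies*

$$\mathbb ER_T\le C\Big(\sigma\sqrt{ndT\,(n+L)}+S\sqrt n\,(d+n\sqrt d)\Big).$$

*(c) If $d\le T<nd$, then the short-horizon variant satisfies*

$$\mathbb ER_T\le CJ^2\big(\sigma n\sqrt{dT}+Sd\sqrt n+Sn\sqrt T\big).$$

**Proof sketch.** (i) The score $g_i(a)$ estimates the gap between $a$ and the champion. Its error is a sum along one path, so no maximum over $d$ errors arises. An action costs about $s\Delta_i(a)$ at scale $s$ and leaves when this exceeds a multiple of $\kappa$. These costs total $O(nd\kappa)$.

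(ii) In Screening, the ratio of a path error to the threshold has $L^4$ norm $O((s/n)^{1/3})$, so the expected costs of mistakes form a geometric series.

(iii) The Audit retests all dropped actions without interference, in $O(nd)$ rounds. Only noise can therefore remove an optimal action permanently.

(iv) Errors of orthogonal duels are jointly sub-Gaussian across agents. One exponential moment controls all agents and scales, so $L$ is paid only once.

**Efficient updates.** A duel takes $O(n)$ word operations per round. A tournament lasts at least $d$ rounds, and all its scores are found in $O(nd)$ time by one pass down each tree. Thus ParKO uses $O(n)$ amortized time per round and $O(nd)$ memory. It never optimizes over joint actions.

### 3.3 Matching Lower Bounds

Define

$$\mathcal R=\min\Big\{S\sqrt n\,T,\ \ \sigma n\sqrt{dT}+Sd\sqrt n+Sn\sqrt{\min\{T,nd\}}\Big\}.$$

**Theorem 2 (Regret Lower Bounds).** *Let $T\ge1$.*

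*(a) Every policy has an instance with $\mathbb ER_T\ge c\,\mathcal R$.*

*(b) If $\delta\le1/100$, every policy has an instance on which, with probability greater than $\delta$,*

$$R_T\ge c\min\big\{S\sqrt n\,T,\ \sigma\sqrt{ndT(n+L)}\big\}.$$

*(c) Every deterministic policy has a noise-free instance with $R_T\ge\frac1{16}S\sqrt n\min\{T,nd\}$.*

The main difficulty is the last term of $\mathcal R$. We hide good actions in a bounded random background and show that exact, adaptive measurements cannot find them quickly. The background must be bounded so that the hidden action is optimal without a logarithmic margin.

Combining both theorems with $R_T\le T\Delta_{\max}$, and taking $\delta=e^{-n}$ for the bounds in expectation, gives the following.

**Corollary 3 (The Order of the Minimax Regret).**

*(a) The minimax expected regret is $\Theta(\mathcal R)$ for all $T\ge nd$. For smaller $T$, it lies between $c\,\mathcal R$ and $CJ^2\mathcal R$.*

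*(b) For all $T$ and $\delta\le1/100$, the best regret bound that a deterministic policy can guarantee with probability $1-\delta$ is*

$$\Theta\Big(\min\big\{S\sqrt n\,T,\ \sigma\sqrt{ndT(n+L)}+Sn^{3/2}d\big\}\Big).$$

*The same holds for randomized policies whenever $\sigma\sqrt{ndT(n+L)}\ge Sn^{3/2}d$.*

## 4 Conclusions

We have determined the minimax expected regret of the additive model behind MALinZero, up to absolute constants, for every horizon at least the dimension. Its leading term is that of $n$ separate $d$-armed bandits, although only the joint return is observed. Sharing one return costs an additive term, whose optimal size depends polynomially on whether the policy randomizes.

**Limitations:** Like the regret theorem of [1], our results concern one node with stationary additive returns, rather than a whole search tree. ParKO needs the budget $T$ in advance. We have not optimized constants or run experiments. Two questions remain open: the factor $J^2$ for $T<nd$, and the exact dependence of the randomized burn-in on $\delta$.

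## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 1

**Setup.** We let the interaction continue past round $T$, with zero noise, until the tournament at scale $M$ ends. That tournament alone lasts at least $2r_0k_0=M2^J\ge T$ rounds, so the extension only increases the regret. Until the proof of part (c), we assume $T\ge nd$. Then $n\le m\le M<2T/d$, and

$$\sigma+S/\sqrt d\le\kappa/\sqrt n,\qquad \sigma^2\le\frac{\kappa^2}{\ell M},\qquad nd\kappa\le\sigma\sqrt{2ndT(n+L)}+Sn^{3/2}\sqrt d.\tag{2}$$

We also have $k_j\le d2^{-j}$ and $\sum_jr_j2^{-j}\le Cs$. Hence a tournament lasts at most $Csd$ rounds. Since $\sum_sN_s\le nd$, the Audit lasts at most $\sum_{s<m}2s(d+N_s/s+1)\le Cnd$ rounds. Screening and the Audit together therefore last at most $Cnd$ rounds.

Fix an agent and omit its index. In the tournament at scale $s$, we use the following notation.

- $W_s(q)$ is the sum of the absolute errors of the matches on the path from leaf $q$ to the root.
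- $W_s(a)$ is this sum for the first leaf of action $a$.
- $W_s^*=W_s(u)$, where $u$ is the best active action, with ties broken by index.
- $\overline W_s=\frac1d\sum_qW_s(q)$.

For the state $(B,b)$ at the start of this tournament, put

$$\Lambda_s=\min_{a\in B}\Delta(a),\qquad \Phi_s=s\Big(\sum_{a\in B}\Delta(a)+d\,\Delta(b)\Big).$$

We define $\Lambda_{2s}$ and $\Phi_{2s}$ in the same way from the state at its end.

**Lemma 1 (Comparison Errors).** *Both statements are conditional on the history before the duels concerned.*

*(a) Consider a sequence of orthogonal duels with $r$ repetitions, whose pairs and participants are fixed in advance. Each agent selects in advance at most one duel in which it participates. Let $\varepsilon_i$ be its error there, or $0$ if it selects none. Then for all $\lambda\in\mathbb R^n$,*

$$\mathbb E\exp\Big(\sum_i\lambda_i\varepsilon_i\Big)\le\exp\big(\sigma^2\|\lambda\|_2^2/r\big).$$

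*(b) The error $\varepsilon$ of any match in a $(k,r)$-batch of a tournament satisfies*

$$\|\varepsilon\|_{L^4}\le C\Big(\frac{\sigma}{\sqrt r}+\mathbf 1\{r<n\}\frac{S}{\sqrt{kr}}\Big).$$

*Proof.* (a) Let $I$ be the set of agents selecting a given duel. By (1) and orthogonality,

$$\sum_{i\in I}\lambda_i\varepsilon_i=\sum_p\beta_p(\eta_p^+-\eta_p^-),\qquad \beta_p=\frac1r\sum_{i\in I}\lambda_i\xi_i^p,\qquad\sum_p\beta_p^2=\frac1r\sum_{i\in I}\lambda_i^2.$$

Apply the noise assumption one round at a time, through all the duels.

(b) For $r\ge n$, this follows from (a). Let $r<n$, and consider a match of agent $i$ in one pass.

For any other agent $i'$, each action occurs at most twice among the entrants of a level. Hence the squared differences in its list sum to at most $4\|\theta_{i'}\|_2^2$. Because of the shifts, the pair of $i'$ that shares a duel with our match is uniform in that list.

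The interference term $\frac1r\sum_p\sum_{i'\ne i}\xi_i^p\xi_{i'}^pD_{i'}$ therefore has second moment at most $4S^2/(kr)$. The noise term is a martingale sum with second moment at most $2\sigma^2/r$. So, given the earlier passes, the error of this pass has second moment at most $V=8S^2/(kr)+4\sigma^2/r$.

If the median error exceeds $x$ in absolute value, so do three of the five errors. By Chebyshev's inequality and successive conditioning, this has probability at most $10(V/x^2)^3$. Integrating gives $\|\varepsilon\|_{L^4}\le C\sqrt V$. ∎

**Lemma 2 (Pathwise Regret).** *Let $\mathrm{Reg}$ be one agent's regret over consecutive tournaments at scales $s_-,2s_-,\dots,s_+$. Then*

$$\mathrm{Reg}+\Phi_{2s_+}\le C\Big[\Phi_{s_-}+d\kappa+ds_+\Lambda_{s_-}+d\sum_s\Big(sW_s^*+s\overline W_s+s_+\big(W_s^*-3\kappa/s\big)_+\Big)\Big].$$

*Proof.* Consider one tournament, with initial state $(B,b)$ and champion $b^+$. Follow the successive winners along the path from a leaf. If the leaf's side wins a match, the winner is unchanged. Otherwise, the value of $\theta$ changes by $|\hat D|$, up to the error of that match. Telescoping gives

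$$\big|g(a)-(\theta(b^+)-\theta(a))\big|\le W_s(a).\tag{3}$$

Likewise, if $a'$ wins a subtree containing a leaf $q$ with label $a$, then

$$\Delta(a')\le\Delta(a)+W_s(q).\tag{4}$$

*Cost of one tournament.* Each entrant at level $j$ has won a subtree with $2^j$ leaves. Averaging (4) over these leaves shows that the entrants' gaps sum to at most $2^{-j}(2\sum_{a\in B}\Delta(a)+d\overline W_s)$. Each entrant is played at most $5r_j$ times. The filler pairs cost at most $10r_jk_j\Delta(b)$. Summing over $j$, the tournament costs at most

$$C(\Phi_s+sd\,\overline W_s).\tag{5}$$

*The best active action.* By (4), $\Delta(b^+)\le\Lambda_s+W_s^*$. If the best active action is dropped, (3) improves this to $\Delta(b^+)\le\Lambda_s+W_s^*-3\kappa/s$. Since $b^+$ stays active, in either case

$$\Lambda_{2s}\le\Lambda_s+(W_s^*-3\kappa/s)_+.\tag{6}$$

*The survivors.* By (3), every survivor has $\Delta(a)\le\Delta(b^+)+3\kappa/s+W_s(a)$. So either $s\Delta(a)\le6\kappa$, or $\Delta(a)\le2\Delta(b^+)+2W_s(a)$. Therefore

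$$\Phi_{2s}\le2\sum_{a\in[d]}s\Delta(a)\mathbf 1\{s\Delta(a)\le6\kappa\}+6sd(\Lambda_s+W_s^*)+4sd\,\overline W_s.\tag{7}$$

Over all scales, the first term of (7) sums to at most $24d\kappa$. By (6),

$$\sum_ss\Lambda_s\le2s_+\Big(\Lambda_{s_-}+\sum_s(W_s^*-3\kappa/s)_+\Big).$$

Summing (5) and (7) over $s$ proves the lemma. ∎

For agent $i$, let $\Phi_i'$ and $\Lambda_i'$ be the values of $\Phi_m$ and $\Lambda_m$ at the start of Refinement, that is, after the Audit.

**Lemma 3 (Screening and Audit).** *Let $R'$ be the total regret of Screening and the Audit. Then*

$$\mathbb E\Big[R'+\sum_i\Phi_i'\Big]\le C(d\Delta_{\max}+nd\kappa).$$

*Proof.* If $n=1$, both stages are empty and $\Phi_1'\le2d\Delta_{\max}$. Assume $n\ge2$, and let $s<m$, so that $s<n$.

We have $r_j\ge s2^{3j/4}$ and $k_jr_j\ge\frac12sd\,2^{-j/4}$. Also, $r_j<n$ implies $2^{j/8}<(n/s)^{1/6}$. Take any leaf chosen at the start of the tournament. Lemma 1(b), Minkowski's inequality and (2) give

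$$\|W_s(q)\|_{L^4}\le C\Big(\frac\sigma{\sqrt s}+\frac S{\sqrt{sd}}\Big(\frac ns\Big)^{1/6}\Big)\le C\,\frac\kappa s\Big(\frac sn\Big)^{1/3}.$$

By Lemma 1(a), the same bound holds for the absolute error of an audit comparison at scale $s$. Let $Y$ be either variable, set to $0$ if the leaf or comparison does not exist. Since $(Y-y)_+\le Y^4/y^3$ and $m<2n$,

$$\mathbb E\big[sY+m\,(Y-\kappa/(4s))_+\big]\le C\kappa\,(s/n)^{1/3}.\tag{8}$$

The right side sums to at most $C\kappa$ over $s<m$.

*Screening.* Apply Lemma 2 with $s_-=1$ and $s_+=m/2$. Here $\Lambda_1=0$, and the agents' values of $\Phi_1$ sum to at most $2d\Delta_{\max}$. Let $R^{\rm scr}$ be the regret of Screening, and let $\Phi_i^{\rm scr}$ be agent $i$'s value of $\Phi_m$ before the Audit. By (8),

$$\mathbb E\Big[R^{\rm scr}+\sum_i\Phi_i^{\rm scr}\Big]\le C(d\Delta_{\max}+nd\kappa).\tag{9}$$

*Cost of the Audit.* An action dropped at scale $s$ is played $s$ times in the Audit, and it was played at least $s$ times in Screening. All other plays are incumbents. So the Audit costs at most

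$$R^{\rm scr}+Cnd\sum_i\Delta_i(b_i)\le R^{\rm scr}+C\sum_i\Phi_i^{\rm scr}.$$

*Returned actions.* Suppose that $a$ is dropped at scale $s$ and then returned, with audit error $\varepsilon$. By (3) and the audit rule,

$$\Delta(a)\ge3\kappa/s-W_s(a),\qquad \Delta(a)\le\Delta(b)+\kappa/s+|\varepsilon|,$$

where $b$ is the incumbent during the Audit. Subtracting the first inequality from twice the second gives

$$\Delta(a)\le2\Delta(b)+\big(W_s(a)-\kappa/(2s)\big)_++2\big(|\varepsilon|-\kappa/(4s)\big)_+.$$

Multiply by $m$ and sum over the at most $d$ returned actions. Bounding the last two terms by their sums over all $a$ and $s$, and using (8), we get $\mathbb E\Phi_i'\le3\,\mathbb E\Phi_i^{\rm scr}+Cd\kappa$. Together with (9), this proves the lemma. ∎

**Lemma 4 (Joint Concentration).** *For ParKO and for its deterministic variant, the variable*

$$Z=\sum_i\Big[M\Lambda_i'+\sum_{m\le s\le M}\Big(sW_{i,s}^*+s\overline W_{i,s}+M\big(W_{i,s}^*-3\kappa/s\big)_+\Big)\Big]$$

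*satisfies $\mathbb EZ\le Cn\kappa$ and $\mathbb P(Z>Cn\kappa)\le\delta$.*

*Proof.* Call $Y\ge0$ *tame* if $\mathbb E\exp(c\ell Y/\kappa)\le e^{Cn\ell}$ for some absolute constants $c,C$. By Hölder's inequality, a sum of three tame variables is tame. Since $n\ell\ge L$, Jensen's and Markov's inequalities show that it suffices to prove that $Z$ is tame.

At the start of each Refinement tournament, select at most one leaf per agent. Let $\varepsilon_{isj}$ be the error of the level-$j$ match above agent $i$'s leaf at scale $s$, or $0$ if there is no such match. All Refinement duels are orthogonal. By Lemma 1(a) and (2), conditionally on the start of the batch,

$$\mathbb E\exp\Big(\sum_i\lambda_i\varepsilon_{isj}\Big)\le\exp\big(V_{sj}\|\lambda\|_2^2\big),\qquad V_{sj}=\frac{\kappa^2}{\ell Ms}\,2^{-3j/4}.\tag{10}$$

*Linear terms.* Put $U_{sj}=\sqrt{\ell/V_{sj}}\sum_i|\varepsilon_{isj}|$. Summing (10) over the $2^n$ sign patterns gives $\mathbb Ee^{U_{sj}}\le2^ne^{n\ell}\le e^{2n\ell}$. Moreover,

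$$\frac\ell\kappa\sum_{i,s,j}s|\varepsilon_{isj}|=\sum_{s,j}\sqrt{s/M}\;2^{-3j/8}\,U_{sj}.$$

The weights on the right have bounded sum, so $\sum_{i,s,j}s|\varepsilon_{isj}|$ is tame by convexity.

Selecting the first leaves of the best active actions shows that $\sum_{i,s}sW_{i,s}^*$ is tame. Next, for each $q\le2^J$, select leaf number $q$ wherever it exists. Averaging over $q$ and using $2^J<2d$ shows that $\sum_{i,s}s\overline W_{i,s}$ is tame.

*Threshold terms.* Select the first leaves of the best active actions, and put $y_{sj}=\frac{\kappa}{3s}2^{-j/4}$. Since $\sum_jy_{sj}\le3\kappa/s$,

$$(W_{i,s}^*-3\kappa/s)_+\le\sum_j(|\varepsilon_{isj}|-y_{sj})_+.$$

To include $\Lambda_i'$, fix an optimal action $a_i^*$. For $s<m$, let $\varepsilon_{is0}$ be its audit error if it was dropped at scale $s$, and $0$ otherwise. Set $\varepsilon_{isj}=0$ for $s<m$ and $j\ge1$. Then (10) also holds for these variables, conditionally on the start of the audit of scale $s$.

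We have $\Lambda_i'=0$ unless $a_i^*$ was dropped at some scale $s<m$ and not returned. In that case $-\Delta_i(b_i)+\varepsilon_{is0}>\kappa/s$, so

$$\Lambda_i'\le\Delta_i(b_i)\le(|\varepsilon_{is0}|-y_{s0})_+.$$

It remains to show that $Y=M\sum_{i}\sum_{s\le M}\sum_j(|\varepsilon_{isj}|-y_{sj})_+$ is tame.

Fix $(s,j)$ and omit these indices. Let $\alpha=y/(2V)$. Then $\alpha\ge\ell M/(6\kappa)$ and $y^2/(4V)=\ell M2^{j/4}/(36s)$. We use

$$e^{\alpha(|\varepsilon|-y)_+}\le1+e^{\alpha(\varepsilon-y)}+e^{\alpha(-\varepsilon-y)}.$$

Expand the product over agents and apply (10) to each term. Conditionally, this gives

$$\mathbb E\exp\Big(\alpha\sum_i(|\varepsilon_i|-y)_+\Big)\le\big(1+2e^{-y^2/(4V)}\big)^n\le\exp\Big(72\,n\,\frac sM\,2^{-j/4}\Big),$$

where the last step uses $e^{-x}\le1/x$. Successive conditioning over $(s,j)$, in the order of play, yields $\mathbb E\exp(\ell Y/(6\kappa))\le e^{Cn}$. ∎

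**Proof of Theorem 1.** By Lemma 2 with $s_-=m$ and $s_+=M$,

$$R_T\le R'+C\Big(\sum_i\Phi_i'+nd\kappa+dZ\Big),\tag{11}$$

where $R'=0$ for the deterministic variant.

(a) We always have $R'\le Cnd\Delta_{\max}$ and $\sum_i\Phi_i'\le2md\Delta_{\max}$. Insert these bounds and Lemma 4 into (11). Then use (2) and $\Delta_{\max}\le S\sqrt{2n}$.

(b) Lemmas 3 and 4 turn (11) into $\mathbb ER_T\le C(d\Delta_{\max}+nd\kappa)$. Now apply (2).

(c) In the short-horizon variant, $\sum_jr_j2^{-j}=Js$. This sum enters Lemma 2 only through (5), so that lemma holds with $CJ$ in place of $C$.

Since $r_j\ge s$ and $k_jr_j\ge sd/2$, Lemma 1(b) gives

$$\|W_s(q)\|_{L^4}\le CJ\,\frac{\sigma+S/\sqrt d}{\sqrt s}=C\,\frac\kappa s\sqrt{s/M}.$$

As in (8), it follows that $\mathbb E[sW_s(q)+M(W_s(q)-3\kappa/s)_+]\le C\kappa\sqrt{s/M}$ for $s\le M$. Lemma 2 with $s_-=1$ and $s_+=M$ now gives $\mathbb ER_T\le CJ(d\Delta_{\max}+nd\kappa)$. Finally, $M<2T/d$ implies $nd\kappa\le\sqrt2J(\sigma n\sqrt{dT}+Sn\sqrt T)$. ∎

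### A.2 Proof of Theorem 2

**Setup.** A lower bound averaged over a prior holds for some instance in its support. Zero noise is admissible for every $\sigma$. In the noise-free arguments we condition on the policy's random seed, so the policy is deterministic. For $v\in\mathcal A$, we write $v^i$ for the action it assigns to agent $i$.

**Lemma 5 (The Cost of Noise).** *Every policy has an instance with $\mathbb ER_T\ge c\min\{S\sqrt nT,\sigma n\sqrt{dT}\}$. Moreover, Theorem 2(b) holds.*

*Proof.* We may assume $\sigma>0$. Use independent $\mathcal N(0,\sigma^2)$ noise and $\theta=\gamma v$, where $v$ is uniform on $\mathcal A$ and $\gamma\le S/\sqrt n$.

First take $\gamma=\min\{S/\sqrt n,\frac\sigma2\sqrt{d/T}\}$ and argue as in [13]. Let $T_i(a)$ count the plays of $a$ by agent $i$. Fix the other blocks of $v$, and let $\mathbb P_0$ be the law of the history when block $i$ of $\theta$ is zero. Then

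$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)=\frac{\gamma^2\,\mathbb E_0T_i(v^i)}{2\sigma^2}.$$

Averaging over $v^i$, Pinsker's and Jensen's inequalities give

$$\frac{\mathbb E\,T_i(v^i)}T\le\frac1d+\sqrt{\frac{\gamma^2T}{4\sigma^2d}}\le\frac34.$$

Hence $\mathbb ER_T\ge\gamma nT/4$. Since $R_T\le\gamma nT$, also $\mathbb P(R_T\ge\gamma nT/8)\ge1/7$. This proves the first claim, and Theorem 2(b) when $L\le n$.

For $L>n$, take $\gamma^2=\min\{S^2/n,\ \sigma^2dL/(3nT)\}$. Let $Q_1$ be the joint law of $v$ and the history. Let $Q_0$ be their joint law when the history is instead generated by $\theta=(\gamma/d)\mathbf 1$, independently of $v$. Under $Q_0$, each $\langle v,A_t\rangle$ is Binomial$(n,1/d)$. Thus

$$\mathrm{KL}(Q_0\|Q_1)=\frac{\gamma^2}{2\sigma^2}\sum_t\mathbb E_{Q_0}\big(\langle v,A_t\rangle-n/d\big)^2\le\frac{\gamma^2nT}{2\sigma^2d}\le\frac L6.$$

By Markov's inequality, the event $F=\{\sum_t\langle v,A_t\rangle\le3nT/4\}$ has $Q_0(F)\ge1/3$. Data processing gives $Q_0(F)\ln(1/Q_1(F))\le L/6+\ln2$. Therefore $Q_1(F)\ge\sqrt\delta/8>\delta$. On $F$, the regret under $\theta=\gamma v$ is at least $\gamma nT/4$. ∎

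**Lemma 6 (The Cost of Trying Each Action).** *Every policy has a noise-free instance with $\mathbb ER_T\ge\frac14S\sqrt n\min\{T,d\}$.*

*Proof.* Let $\theta=Sv/\sqrt n$ with $v$ uniform on $\mathcal A$. Fix $i$ and the other blocks. Consider the reference run in which block $i$ of $\theta$ is zero, which does not depend on $v^i$.

With probability at least $1-t/d$, agent $i$ does not play $v^i$ in the first $t$ rounds of the reference run. The actual run then agrees with it through round $t$, and agent $i$ loses $S/\sqrt n$ in that round. Sum over $i$, and use $\sum_{t\le\min\{T,d\}}(1-t/d)\ge\min\{T,d\}/4$. ∎

**Lemma 7 (The Cost of a Shared Return).** *Every policy has a noise-free instance with*

$$\mathbb ER_T\ge c\min\big\{S\sqrt nT,\ Sn\sqrt{\min\{T,nd\}}\big\}.$$

*Proof.* Let $h=\min\{d,\max\{2,\lceil T/n\rceil\}\}$ and $N=nh$. Then $N=2n$ if $T\le2n$, $T\le N\le2T$ if $2n<T\le nd$, and $N=nd$ if $T>nd$. In each case it suffices to prove

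$$\mathbb ER_T\ge c\,Sn\min\{T,N\}/\sqrt N.\tag{12}$$

Put $c_0=2304^{-2}$. If $c_0N<1$, then $n$ and $N$ are bounded, and (12) follows from Lemma 6. Otherwise, let $t_0=\min\{T,\lfloor c_0N\rfloor\}$, so that $t_0\ge\frac{c_0}2\min\{T,N\}$.

*The prior.* We set $\theta$ to zero outside the first $h$ actions of each agent, and identify the remaining coordinates with $\mathbb R^N$. Draw $x\in(-1,1)^N$ from the product density

$$f(x)\propto\prod_{u=1}^N(1-x_u^2)^4.$$

Independently, draw $v\in\{0,1\}^N$ with independent blocks. Each block is zero with probability $1/2$, and is otherwise a uniformly random basis vector. Put

$$\theta=\gamma(x+3v),\qquad\gamma=\frac S{4\sqrt N}.$$

Then $\|\theta\|_2\le S$. If $v_{(i,a)}=1$, then $a$ beats every other action of agent $i$ by at least $\gamma$.

Let $\rho_u=1/(1-|x_u|)$ and $z_u=4/(1-x_u)-4/(1+x_u)$. Then $|z_u|\le4\rho_u$, and direct integration gives

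$$\mathbb E\rho_u^4=\frac{62/5}{256/315}<16.$$

*A small perturbation of the background.* Let $P$ be the orthogonal projection of $\mathbb R^N$ onto the span of $A_1,\dots,A_{t_0}$, restricted to these coordinates. It is random and has rank at most $t_0$. Take a coordinate $k=(i,a)$ uniformly and independently. Let $\mathbf e_k$ be its basis vector, and put $w=3P\mathbf e_k$.

We have $\sum_kP_{uk}^2=P_{uu}$ and $\sum_uP_{uu}^2\le t_0$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_uw_u^2\rho_u^2=\frac9N\,\mathbb E\sum_uP_{uu}\rho_u^2\le36\sqrt{t_0/N}\le\frac1{64}.$$

Also,

$$\mathbb E\langle w,z\rangle^2=\frac9N\,\mathbb E\|Pz\|_2^2\le\frac9N\,\mathbb E\|z\|_2^2\le576.$$

By Markov's inequality, with probability at least $7/8$,

$$\sum_uw_u^2\rho_u^2\le\tfrac14\qquad\text{and}\qquad|\langle w,z\rangle|\le96.\tag{13}$$

Under (13), $|w_u|\rho_u\le1/2$ for every $u$, so $x-w\in(-1,1)^N$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,

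$$\ln\frac{f(x-w)}{f(x)}=4\sum_u\Big[\ln\Big(1+\frac{w_u}{1-x_u}\Big)+\ln\Big(1-\frac{w_u}{1+x_u}\Big)\Big]\ge\langle w,z\rangle-8\sum_uw_u^2\rho_u^2\ge-98.\tag{14}$$

*Planting a good action unnoticed.* For a fixed $k=(i,a)$, define three events.

- $F_k$: agent $i$ plays $a$ in at most $t_0/2$ of the first $t_0$ rounds.
- $G_k$: $F_k$ holds, (13) holds, and block $i$ of $v$ is zero.
- $H_k$: $F_k$ holds and $v_k=1$.

For each agent, $F_k$ fails for at most one action. Hence

$$\frac1N\sum_k\mathbb P(G_k)\ge\frac12\Big(1-\frac1h\Big)-\frac18\ge\frac18.\tag{15}$$

Fix $k$, a value of $v$ whose block $i$ is zero, and a sequence of $t_0$ joint actions. The sequence determines $P$ and $w$. Let $\mathcal X$ be the set of $x$ for which $(x,v)$ produces this sequence and lies in $G_k$.

For $x\in\mathcal X$, replace $(x,v)$ by $(x-w,v+\mathbf e_k)$. This changes $\theta$ by $3\gamma(I-P)\mathbf e_k$, which is orthogonal to every action in the sequence. By induction on the round, the policy sees the same returns and plays the same sequence. Thus the new pair lies in $H_k$.

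The map $x\mapsto x-w$ is a translation on $\mathcal X$, so (14) gives $\int_{\mathcal X-w}f\ge e^{-98}\int_{\mathcal X}f$. The prior probability of $v+\mathbf e_k$ is $1/h$ times that of $v$. Images arising from different values of $v$ or different sequences are disjoint, because the image determines both. Summing over these finitely many choices gives

$$\mathbb P(H_k)\ge e^{-98}\,\mathbb P(G_k)/h.$$

On $H_k$, agent $i$ has regret at least $\gamma t_0/2$. For a fixed agent, the events $H_k$ are disjoint. By (15),

$$\mathbb ER_T\ge\frac{\gamma t_0}2\sum_k\mathbb P(H_k)\ge\frac{e^{-98}}{16}\,\gamma nt_0,$$

which proves (12). ∎

**Proof of Theorem 2.** Up to constants, $\mathcal R$ is at most the sum of the three lower bounds in Lemmas 5–7. Taking the largest of them proves (a). Part (b) is contained in Lemma 5.

For (c), we use the usual null-space adversary. Let $t_0=\min\{T,\lceil n(d-1)/2\rceil\}$, so that $t_0\ge\frac14\min\{T,nd\}$. Give the policy zero returns for $t_0$ rounds, and let $P$ project onto the span of its actions.

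For $v$ uniform on $\mathcal A$, the matrix $\mathbb Evv^\top$ has eigenvalue $1/d$ on the vectors with zero block sums, and eigenvalue $n/d$ on $\mathbf 1$. Hence $\mathbb Evv^\top\succeq\Pi/d$ for an orthogonal projection $\Pi$ of rank $n(d-1)+1$. It follows that

$$\mathbb E\|(I-P)v\|_2^2\ge\frac{n(d-1)+1-t_0}{d}\ge\frac n4.$$

Choose $v\in\mathcal A$ with $\|(I-P)v\|_2^2\ge n/4$, and set $\theta=S(I-P)v/\sqrt n$. Then $\|\theta\|_2\le S$. On this noise-free instance, the policy plays the same first $t_0$ actions and receives zero each time, while $\langle\theta,v\rangle\ge S\sqrt n/4$. Therefore

$$R_T\ge\tfrac14S\sqrt n\,t_0\ge\tfrac1{16}S\sqrt n\min\{T,nd\}.\qquad∎$$
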